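# Unstable Steady States and Sustained Oscillations in Ideal Multi-Component Distillation Columns with Unequal Holdups

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper addresses the question whether an ideal distillation column, operated at constant molar flows, settles at the steady state for which it was designed. For binary mixtures, Rosenbrock proved that it does, whatever the tray holdups are. We show that this fails for every number $n\ge 4$ of components, even with constant relative volatilities, constant molar overflow and a single saturated liquid feed. We construct columns whose only steady state is unstable. For almost every initial state of such a column, neither product composition converges. Columns with periodic solutions exist as well. The examples have strongly unequal holdups and are obtained from an asymptotic construction. In contrast, we prove that an ideal column consisting of only a stripping section, or only a rectifying section, is globally asymptotically stable for any number of components and any holdups. Both results use a reformulation in which a column section behaves like a column at total reflux.

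## 1 Introduction

Distillation columns are designed and optimized with steady-state models. For ideal mixtures, Mertens et al. [10] showed that the steady states of the tray-by-tray model inherit a key property of the binary case: after aggregation of the components, all concentration profiles are monotonic. They used this property to compute globally optimal designs. Such a design describes the uncontrolled plant only if the column actually approaches the computed steady state. It is therefore natural to ask whether the analogy between binary and ideal multi-component columns extends to the dynamics.

For binary columns with constant molar flows, Rosenbrock [12] proved global asymptotic stability for arbitrary holdups, see also [4]. For multi-component mixtures, stability is known for a single equilibrium stage [4,13], but the thermodynamic argument of [13] does not carry over to several stages (see the discussion in [11]). A stability result for multi-component columns under feedback control was announced in [17].

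The known examples of instability use effects that are absent from the ideal model. Multiple steady states [1] and limit cycles [9] occur for azeotropic mixtures. With ideal thermodynamics, instability can be caused by flows that are specified on a mass basis, by the energy balance, or by their interaction with level control [8]. We refer to [15] for a survey. To our knowledge, the basic case of constant relative volatilities and constant molar flows has remained undecided.

In this paper, we show that Rosenbrock's theorem does not extend to this case. We add constant liquid holdups to the model of [10] and prove the following.

- For every $n\ge4$, there is a nonempty open set of columns with $n$ components whose only steady state is unstable (Theorem 4). For almost every initial state, their product compositions do not converge. There are also columns with non-constant periodic solutions (Corollary 8).
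- If the feed enters on the top tray or on the bottom tray, the steady state is globally asymptotically stable for all $n$ and all holdups (Theorem 3).

Thus the oscillations arise from the coupling of the two sections at the feed tray. They occur although all aggregated steady-state profiles are monotonic by [10].

The unstable columns are far from usual operating conditions. They have many trays, a small reflux ratio, one very volatile component, and four trays whose holdups are much larger than the others. We do not decide stability for two-section columns with three components or with equal holdups.

Section 2 introduces the model and Section 3 the reformulation. Columns with one section are treated in Section 4. The unstable columns are constructed in Section 5, and their long-time behavior is studied in Section 6. An auxiliary result on steady states is proven in Appendix A.

## 2 Distillation Column Model

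We use the assumptions of [10]: ideal phases, constant molar overflow, one liquid feed at boiling temperature, total condenser and total reboiler. In addition, each tray holds a constant amount of liquid.

The trays are numbered from the bottom to the top by $j=-m,\dots,r$, where tray $0$ is the feed tray. So the stripping section has $m\ge0$ trays and the rectifying section has $r\geq 0$ trays. A *column* is given by $m$, $r$, the number $n\ge2$ of components, and the data in Table 1.

| Symbol | Meaning | Assumption |
|---|---|---|
| $\alpha\in\mathbb R^n$ | Relative volatilities | $\alpha_1>\dots>\alpha_n>0$ |
| $V,\ D,\ B$ | Vapor, distillate and bottom molar flows | $V>D>0,\ B>0$ |
| $f\in\mathbb R^n$ | Component flows in the feed | $f_i>0,\ \sum_i f_i=B+D$ |
| $M_j$ | Liquid holdup of tray $j$ | $M_j>0$ |

Table 1: Data of a column

Let $\Delta\subset\mathbb R^n$ be the simplex of compositions, $\mathbf 1$ the all-ones vector, and $\Lambda=\operatorname{diag}(\alpha)$. The liquid on tray $j$ has composition $x^j\in\Delta$. The *phase equilibrium* and its inverse are

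$$
y(x)=\frac{\Lambda x}{\alpha^\top x},\qquad y^{-1}(u)=\frac{\Lambda^{-1}u}{\mathbf 1^\top\Lambda^{-1}u}. \tag{1}
$$

Put $L_j=V+B$ for $j<0$ and $L_j=V-D$ for $j\ge0$. The *net upward component flows* are

$$
J^{-m-1}=-Bx^{-m},\qquad J^j=Vy(x^j)-L_jx^{j+1}\quad(-m\le j<r),\qquad J^r=Dy(x^r). \tag{2}
$$

With the Kronecker symbol $\delta_{j0}$, the *component mass balances* read

$$
M_j\,\dot x^j=J^{j-1}-J^j+\delta_{j0}f,\qquad j=-m,\dots,r. \tag{3}
$$

The state space $\Delta^{m+r+1}$ is forward invariant. The Jacobian of (3) is always taken on its tangent space, that is, on tuples $(q^j)$ with $\mathbf 1^\top q^j=0$. We write $\mathbb C_+$ for the open right half-plane. A steady state is called *unstable* if its Jacobian has an eigenvalue in $\mathbb C_+$.

A state $\bar x$ is a steady state if and only if, with $b=B\bar x^{-m}$ and $d=Dy(\bar x^r)$,

$$
J^j=-b\quad(j<0),\qquad J^j=d\quad(j\ge0),\qquad b+d=f. \tag{4}
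$$

These are the equations of [10] for a fixed design. By (2) and (4), $\bar x^j_i$ is a positive multiple of $b_i$ for $j\le0$, and a positive multiple of $d_i$ for $j\ge0$. Since $f_i>0$, all entries of $\bar x$, $b$ and $d$ are positive.

We need the following auxiliary fact. Its proof is postponed to Appendix A.

**Proposition 1** *Every column has exactly one steady state, and the Jacobian at this state is nonsingular.*

## 3 Model Reformulation by Pinch Coordinates

The coordinates introduced next go back to Underwood [16], see also [6], where they serve to compute steady-state profiles. We will apply them to the dynamic equations.

Fix a steady state $\bar x$ and define

$$
T_{\rm s}=\Lambda+\frac{b\,\alpha^\top}{V},\qquad T_{\rm r}=\Lambda-\frac{d\,\alpha^\top}{V}.
$$

Let $(T,L,\bar J)$ stand for $(T_{\rm s},V+B,-b)$ in the stripping section and for $(T_{\rm r},V-D,d)$ in the rectifying section. In both cases $\mathbf 1^\top T=(L/V)\alpha^\top$. Hence, for all $x\in\Delta$,

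$$
Vy(x)-\bar J=L\,g(x),\qquad\text{where}\quad g(x)=\frac{Tx}{\mathbf 1^\top Tx}. \tag{5}
$$

In particular, $\bar x^{j+1}=g(\bar x^j)$ within each section, and $g(\bar x^r)=d/D$ for $T=T_{\rm r}$.

**Lemma 2** *The matrix $T$ has $n$ distinct positive eigenvalues $\theta_1,\dots,\theta_n$, with eigenvectors $\xi^1,\dots,\xi^n$ that can be normalized by $\mathbf 1^\top\xi^a=1$. In the* pinch coordinates *$w$, defined by $x=\sum_aw_a\xi^a$, we have $\mathbf 1^\top w=1$ and*

$$
g_a(w)=\frac{\theta_aw_a}{\sum_c\theta_cw_c}. \tag{6}
$$

*On the feed tray and on all trays of the respective section, the steady state has positive pinch coordinates.*

*Proof* Consider the equations

$$
\sum_i\frac{\alpha_ib_i}{\theta-\alpha_i}=V\quad\text{for }T_{\rm s},\qquad\qquad\sum_i\frac{\alpha_id_i}{\alpha_i-\theta}=V\quad\text{for }T_{\rm r}. \tag{7}
$$

Each has a root between any two consecutive volatilities. The first has a further root above $\alpha_1$. The second has a further root in $(0,\alpha_n)$, because $D<V$.

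Let $\theta$ be a root of the first equation. Then $\xi_i=b_i/(\theta-\alpha_i)$ and $\eta_i=\alpha_i/(\theta-\alpha_i)$ define a right and a left eigenvector of $T_{\rm s}$. We have $\theta\,\mathbf 1^\top\xi=(L/V)\alpha^\top\xi=L$, so $\xi$ is normalized by a positive factor. This gives (6). Moreover, $\eta^\top\xi>0$ and $\eta^\top b=V>0$, so $b$ has positive coefficients in the basis $(\xi^a)$.

For $T_{\rm r}$, the same argument with $\xi_i=d_i/(\alpha_i-\theta)$ and $\eta_i=\alpha_i/(\alpha_i-\theta)$ gives (6) and positive coefficients for $d$.

The denominator in (6) equals $(L/V)\alpha^\top x>0$, so $g$ preserves the sign of each coordinate. The last claim now follows from $\bar x^{-m}=b/B$ and from $g(\bar x^r)=d/D$, respectively. □

By (5), the flow in a section deviates from its steady-state value by $L(g(w^j)-w^{j+1})$. By (6), this is the flow in an ideal column at total reflux with volatilities $\theta_a$. The two sections, however, require different coordinates.

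## 4 Global Stability of Columns with One Section

If one section is absent, one system of pinch coordinates serves the whole column. We can then use a relative entropy, as is done for reaction networks [7].

**Theorem 3** *If $m=0$ or $r=0$, then the steady state of the column is globally asymptotically stable.*

*Proof* We use the pinch coordinates of $T_{\rm s}$ if $r=0$, and those of $T_{\rm r}$ otherwise. Let $\bar w$ be the steady state and put $D'=DL/V$. Subtracting (4) from (2) and using (5), we rewrite (3) as $M_j\dot w^j=I^{j-1}-I^j$ with

$$
I^{-m-1}=B(\bar w^{-m}-w^{-m}),\qquad I^j=L\big(g(w^j)-w^{j+1}\big),\qquad I^r=D'\big(g(w^r)-g(\bar w^r)\big).
$$

Pinch coordinates may be negative initially. We first show that they become positive. Fix a solution and an index $a$. The factors $\theta_a/\sum_c\theta_cw^j_c$ in (6) lie between two positive constants. Hence the vector $u=(M_jw_a^j)_j$ satisfies a linear system $\dot u=A(t)u+s$ with the following properties.

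- The matrix $A(t)$ is bounded and tridiagonal, and its entries next to the diagonal are bounded below by a positive constant.
- Its column sums are non-positive, and the first one is at most $-B/M_{-m}$.
- The vector $s$ is constant and non-negative, and its first entry is positive, by Lemma 2.

Over time intervals of length between $1/2$ and $1$, all entries of the transition matrix are therefore bounded below by a positive constant. Because of the outflow from the first entry, its column sums over a unit interval are bounded by a constant less than one. So the contribution of $u(0)$ decays exponentially, while the contribution of $s$ is bounded below by a positive vector for $t\ge1$. Thus all $w^j(t)$ eventually stay in a compact subset of the open simplex.

For positive $w$, define

$$
H(w)=\sum_jM_j\sum_aw_a^j\log\frac{w_a^j}{\bar w_a^j},\qquad \mathcal D(u,v)=\sum_a(u_a-v_a)\log\frac{u_a}{v_a}.
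$$

We have $H\ge0$ with equality only at $\bar w$, and $\mathcal D(u,v)\ge0$ with equality only for $u=v$.

By (6), the vectors $\log(w^j/\bar w^j)$ and $\log(g(w^j)/g(\bar w^j))$ differ by a multiple of $\mathbf 1$. Also, $\mathbf 1^\top I^j=0$ for all $j$, and $g(\bar w^j)=\bar w^{j+1}$ for $j<r$. Summation by parts therefore yields

$$
\dot H=-B\,\mathcal D(w^{-m},\bar w^{-m})-L\sum_{j=-m}^{r-1}\mathcal D\big(g(w^j),w^{j+1}\big)-D'\,\mathcal D\big(g(w^r),g(\bar w^r)\big).
$$

This vanishes only if $w^{-m}=\bar w^{-m}$ and $w^{j+1}=g(w^j)$ for all $j<r$, that is, only at $\bar w$. So $H$ is a strict Lyapunov function, and the claim follows. □

## 5 Instability of Columns with Two Sections

This section is devoted to the main result.

**Theorem 4** *For every $n\ge4$, there is a column with $n$ components and $m,r\ge1$ whose steady state is unstable. All but four of its trays can be given the same holdup. The instability persists under all sufficiently small changes of the data in Table 1.*

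The construction uses the following mechanism. Two close-boiling components 2 and 3 accumulate in the rectifying section, where they are diluted in the light component 1. Component 3 leaks into the bottom product, which consists mainly of component 4, while component 2 almost does not. An excess of component 2 on the feed tray displaces component 3 and reduces the leak. The retained material pushes the dilute zone upwards, and this withdraws component 2 from a tray higher up. The dilution makes this negative feedback strong, and three holdups delay it.

We use the following terminology. A square homogeneous linear system whose coefficients are affine functions of $\lambda$ is called *unstable* if it has a nontrivial solution for some, but not all, $\lambda\in\mathbb C_+$. Equivalently, its determinant is a nonzero polynomial with a root in $\mathbb C_+$. By Hurwitz's theorem, this property is preserved under small changes of the coefficients.

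Given a steady state and a tray $k$ with $1\le k\le r$, let $\delta J^j$ denote the derivative of $J^j$ in direction $q$. The *truncated linearization* is the system

$$
\lambda M_jq^j=\delta J^{j-1}-\delta J^j\quad(-m\le j<k),\qquad q^k=0. \tag{8}
$$

In (8), we also admit holdups $M_j=0$.

### 5.1 A Limit Model

Let $n=4$. We describe a composition by $z=(z_2,z_3,z_4)=(x_2,x_3,x_4)$, write $|z|=z_2+z_3+z_4$, and denote the unit vectors by $e_2,e_3,e_4$. For $1>\alpha_2>\alpha_3>\alpha_4\ge0$, let

$$
v(z)=\frac{(\alpha_2z_2,\ \alpha_3z_3,\ \alpha_4z_4)}{1-|z|}.
$$

The pinch coordinates of this map are

$$
w_i=\frac{z_i}{1-\alpha_i}\quad(i=2,3,4),\qquad w_1=1-w_2-w_3-w_4. \tag{9}
$$

Indeed, $1-|z|=w_1+\alpha_2w_2+\alpha_3w_3+\alpha_4w_4$, so $v$ takes the form (6) with $\theta=(1,\alpha_2,\alpha_3,\alpha_4)$.

The *limit model* is specified by these volatilities, an integer $k\ge1$, holdups $M_0,\dots,M_{k-1}\ge0$, a number $\gamma>0$, and a positive vector $z^0$ with $w^0_1\ge0$. Its profile is $z^{j+1}=v(z^j)$, and its linear system is

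$$
\begin{aligned}
\lambda M_jq^j&=\delta J^{j-1}-\delta J^j\quad(0\le j<k),\qquad q^k=0,\\
\delta J^j&=v'(z^j)\,q^j-q^{j+1}\quad(0\le j<k),\\
\delta J^{-1}&=-\gamma\Big(\frac{q_3^0}{z_3^0}-\frac{q_4^0}{z_4^0}\Big)(e_3-e_4).
\end{aligned} \tag{10}
$$

The next lemma shows that this model is a limit of actual columns.

**Lemma 5** *Assume that System (10) is unstable. Then there is a column with four components, $m\ge1$ and $r\ge k$, for which System (8) is unstable with the given holdups $M_0,\dots,M_{k-1}$ and with $M_j=0$ for $j<0$.*

*Proof* The coefficients of (10) depend continuously on $\alpha_4$ and $w^0$. We may therefore assume that $\alpha_4>0$ and $w_1^0>0$. For large $m$, $r$ and $V$, we put

$$
\alpha_1=V,\qquad D=V-1,\qquad B=G\,(\alpha_3/\alpha_4)^m,\qquad\text{where }G=\gamma z_4^0/z_3^0 .
$$

We prescribe the composition $x^0=(1-|z^0|,z^0)$ on the feed tray, solve the steady-state equations in each section, and choose the feed afterwards.

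*Rectifying section.* With $x^0$ held fixed, the equations (3) for the trays $1,\dots,r$ with unit holdups leave the compact convex set $\Delta^r$ invariant. Hence they have an equilibrium. It satisfies $J^0=\dots=J^r=d\ge0$.

Let $\tilde z^j$ and $\tilde d$ collect the components $2,3,4$ of this profile and of $d$. As $V-D=1$, we have

$$
\tilde z^{j+1}=v_V(\tilde z^j)-\tilde d,\qquad 0\le\tilde d\le v_V(\tilde z^r),\qquad\text{where}\quad v_V(z)=\frac{(\alpha_2z_2,\ \alpha_3z_3,\ \alpha_4z_4)}{1-|z|+V^{-1}\sum_{i\ge2}\alpha_iz_i}.
$$

On $\{z\ge0:|z|<1\}$, the map $v$ is order preserving and $v_V\le v$. By induction, $\tilde z^j\le z^j$ for all $j$, and so $\tilde d\le z^{r+1}$.

By (6), $w^j_i\le\alpha_i^{\,j}\,w^0_i/w_1^0$ for $i\ge2$, so $z^{r+1}\to0$ as $r\to\infty$. Consequently, as $r,V\to\infty$, we obtain $\tilde z^j\to z^j$ and $v_V'(\tilde z^j)\to v'(z^j)$ for all $j\le k$.

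*Stripping section.* Fix $m$, and hence $B$. The equations $J^j=-Bx^{-m}$ for $-m\le j<0$ are equivalent to

$$
x^j=y^{-1}\Big(x^{j+1}+\frac BV\big(x^{j+1}-x^{-m}\big)\Big),\qquad -m\le j<0. \tag{11}
$$

By (1), the right-hand side is smooth in $1/V=1/\alpha_1$, including at $1/V=0$. At that value, (11) is an explicit downward recursion, so its Jacobian with respect to $x^{-m},\dots,x^{-1}$ is invertible. By the implicit function theorem, (11) has a solution for large $V$ that depends smoothly on $(x^0,1/V)$. Moreover, the linearization of (11) determines $q^{-m},\dots,q^{-1}$ uniquely from $q^0$.

This solution is positive. Indeed, the denominators of $y^{-1}$ in (11) are positive by continuity, and they equal $1/\alpha^\top x^j$. The equations $J^j=-Bx^{-m}$ then show that each $x_i^j$ with $j\le0$ is a positive multiple of $x_i^{-m}$. Since $x_i^0>0$, all of them are positive.

Now consider $b=Bx^{-m}$ as a function of the feed tray composition $z$. At $1/V=0$, (11) reduces to Fenske's relation [5]. It gives $b_1=0$ and

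$$
b_i(z)=\frac{G\,(\alpha_3/\alpha_i)^m\,z_i}{z_4+(\alpha_4/\alpha_3)^mz_3+(\alpha_4/\alpha_2)^mz_2},\qquad i=2,3.
$$

As $m\to\infty$, we have $b_2\to0$ and $b_3\to Gz_3/z_4$ in $C^1$ near $z^0$. Since $b_4=B-b_2-b_3$, the derivative of $-(b_2,b_3,b_4)$ at $z^0$ tends to the map $\delta J^{-1}$ in (10).

*The whole column.* With $f=b+d$, the two profiles form a steady state by (4). For $M_j=0$, the equations of (8) with $j<0$ are equivalent to the linearization of (11). We use them to eliminate $q^{-m},\dots,q^{-1}$. If first $m$, and then $r$ and $V$, are chosen large enough, the remaining system is as close to (10) as we wish. Hence it is unstable, and so is (8). □

### 5.2 Instability of the Limit Model

**Lemma 6** *There is a limit model with exactly three nonzero holdups for which System (10) is unstable.*

*Proof* Let $\beta=10^{-3}$, let $\ell$ be a large integer, and put $\rho=1+\ell^{-2}$. We choose

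$$
\alpha_2=\rho(1-\beta),\quad\alpha_3=1-\beta,\quad\alpha_4=0,\quad k=\ell^3,\quad\gamma=\frac1\ell,\quad M_0=\frac2\ell,\quad M_\ell=M_{2\ell}=\frac1\ell .
$$

All other holdups are zero. For large $\ell$ we have $\alpha_2\le1-\beta/2$. Define

$$
p_j=\frac{\beta\rho^j}{1+\beta\rho^j},\qquad\pi_j=p_j(1-p_j),\qquad\sigma_j=\alpha_2p_j+\alpha_3(1-p_j),
$$

and note that $p_0=\beta(1-p_0)$. In the coordinates (9), we take the profile

$$
w^0=\tfrac12\,(0,\ p_0,\ 1-p_0,\ 1),\qquad w^j=(0,\ p_j,\ 1-p_j,\ 0)\quad(j\ge1).
$$

Throughout, let $\lambda\in\mathbb C_+$. We reduce (10) to a system of fixed size and then let $\ell\to\infty$.

*Step 1: Pinch coordinates.* We apply the linear part of (9) to the perturbations and to the flows. They become vectors in $\mathbb C^4$ with sum zero, so the balance of coordinate 2 is redundant. We write $\delta$ for linearized quantities and define $S$ by

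$$
\beta S=\gamma\,\delta\log(w_3^0/w_4^0). \tag{12}
$$

Then the flow $\delta J^{-1}$ becomes $(1-\beta,\ 0,\ -1,\ \beta)\,S$.

Since $\alpha_4=0$, the fourth coordinate of $\delta J^j$ is $-\delta w_4^{j+1}$ for $j\ge0$. Its balances are $(1+\lambda M_j)\,\delta w_4^j=\delta w_4^{j+1}$ for $1\le j<k$. Thus $\delta w_4^j=0$ for $j\ge1$, and the balance on the feed tray reads

$$
\lambda M_0\,\delta w_4^0=\beta S. \tag{13}
$$

As the remaining unknowns, we take

$$
\zeta_j=\delta\Big(\frac{w_1^j}{1-w_4^j}\Big),\qquad u_j=\delta\log\frac{w_2^j}{w_3^j},
$$

so that $\zeta_k=u_k=0$. We have

$$
\begin{aligned}
\delta w_1^j&=\zeta_j, & \delta w_3^j&=-(1-p_j)\zeta_j-\pi_ju_j\qquad(j\ge1),\\
\delta w_1^0&=\tfrac12\zeta_0, & \delta w_3^0&=-\tfrac12\big((1-p_0)\zeta_0+\pi_0u_0\big)-(1-p_0)\,\delta w_4^0 .
\end{aligned} \tag{14}
$$

By (6), the derivative of $v$ at tray $j$ maps $(\zeta_j,u_j)$ to $(\zeta_j/\sigma_j,u_j)$. Let $E_j$ and $C_j$ be the first and the third coordinate of $\delta J^j$, for $j\ge0$. Then

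$$
E_j=\frac{\zeta_j}{\sigma_j}-\zeta_{j+1},\qquad C_j=-(1-p_{j+1})E_j+\pi_{j+1}(u_{j+1}-u_j),
$$

or equivalently

$$
\zeta_j=\sigma_j(E_j+\zeta_{j+1}),\qquad u_{j+1}-u_j=\frac{C_j}{\pi_{j+1}}+\frac{E_j}{p_{j+1}}. \tag{15}
$$

*Step 2: Elimination of the trays without holdup.* Put $(t_0,t_1,t_2,t_3)=(0,\ell,2\ell,k)$. The balances of the trays without holdup say that, for $\nu=0,1,2$, the flows $E_j$ and $C_j$ have constant values $\mathcal E_\nu$ and $\mathcal C_\nu$ on $t_\nu\le j<t_{\nu+1}$. Define

$$
Z_\nu=\zeta_{t_\nu}/\ell,\qquad U_\nu=\pi_{t_\nu}u_{t_\nu}/\ell,
$$

so that $Z_3=U_3=0$. By (13) and (14), the balances of the three remaining trays are

$$
\lambda Z_\nu=\mathcal E_{\nu-1}-\mathcal E_\nu,\qquad\lambda\big((1-p_{t_\nu})Z_\nu+U_\nu\big)=\mathcal C_\nu-\mathcal C_{\nu-1},\qquad\nu=0,1,2, \tag{16}
$$

where $\mathcal E_{-1}=(1-\beta)S$ and $\mathcal C_{-1}=-S+(1-p_0)\beta S=-(1-p_0)S$.

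By (14), we also have $\delta\log(w_3^0/w_4^0)=-\zeta_0-p_0u_0-4\,\delta w_4^0$. Using (13), equation (12) becomes

$$
\beta(\lambda+2)S+\lambda\Big(Z_0+\frac{U_0}{1-p_0}\Big)=0. \tag{17}
$$

Finally, iterating (15) over each segment gives, for $\nu=0,1,2$,

$$
Z_\nu=\frac{\mathcal E_\nu}{\ell}\sum_{j=t_\nu}^{t_{\nu+1}-1}\sigma_{t_\nu}\cdots\sigma_j+\sigma_{t_\nu}\cdots\sigma_{t_{\nu+1}-1}\,Z_{\nu+1}, \tag{18}
$$

$$
\frac{\ell\,U_{\nu+1}}{\pi_{t_{\nu+1}}}-\frac{\ell\,U_\nu}{\pi_{t_\nu}}=\mathcal C_\nu\sum_{j=t_\nu+1}^{t_{\nu+1}}\frac1{\pi_j}+\mathcal E_\nu\sum_{j=t_\nu+1}^{t_{\nu+1}}\frac1{p_j}. \tag{19}
$$

System (16)–(19) has 13 equations for the 13 unknowns $S$ and $Z_\nu,U_\nu,\mathcal E_\nu,\mathcal C_\nu$ with $\nu=0,1,2$. All eliminated variables are recovered from (13) and (15). So for $\lambda\in\mathbb C_+$, its solutions correspond bijectively to those of (10).

*Step 3: The limit $\ell\to\infty$.* After scaling the equations, all coefficients converge.

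- Since $\sigma_j\le1-\beta/2$, equation (18) tends to $Z_\nu=0$.
- We have $p_j\to p_0$ uniformly for $j\le2\ell$. For $\nu=0,1$, equation (19), multiplied by $\pi_0/\ell$, therefore tends to $U_{\nu+1}-U_\nu=\mathcal C_\nu+(1-p_0)\mathcal E_\nu$.
- For $\nu=2$, the coefficient of $\mathcal C_2$ in (19) is at least $1/\pi_k\ge\beta\rho^k\ge\beta2^\ell$. The coefficients of $U_2$ and $\mathcal E_2$ are $O(\ell^3)$. After division by the coefficient of $\mathcal C_2$, the equation tends to $\mathcal C_2=0$.

In the limit system, (16) yields $\mathcal E_\nu=(1-\beta)S$ for all $\nu$. Put $s=p_0S$, so that $(1-p_0)\mathcal E_\nu=999\,s$ and $\mathcal C_{-1}=-1000\,s$. What remains is

$$
\begin{aligned}
\lambda U_0&=U_1-U_0+s,\\
\lambda U_1&=U_0-2U_1+U_2,\\
\lambda U_2&=U_1-U_2+999\,s,\\
\lambda U_0&=-(\lambda+2)\,s.
\end{aligned}
$$

As a system for $U_0,U_1,U_2$, the first three equations have determinant $\lambda(\lambda+1)(\lambda+3)\neq0$. They give

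$$
\lambda U_0=\frac{\lambda^2+3\lambda+1000}{(\lambda+1)(\lambda+3)}\,s .
$$

Hence a nontrivial solution exists if and only if

$$
(\lambda+1)(\lambda+2)(\lambda+3)+\lambda^2+3\lambda+1000=\lambda^3+7\lambda^2+14\lambda+1006=0. \tag{20}
$$

This cubic has the value $908$ at $\lambda=-7$, so it has a real root below $-7$. Its three roots sum to $-7$, so one of the other two lies in $\mathbb C_+$. (They are approximately $2.70\pm8.59\,\mathrm i$.)

The limit system is therefore unstable. It follows that (16)–(19), and with it (10), is unstable for all large $\ell$. □

### 5.3 Proof of Theorem 4

Lemmas 5 and 6 provide a column with four components for which (8) is unstable, with nonzero holdups only on the trays $0$, $\ell$ and $2\ell$. We give all trays other than $0,\ell,2\ell,k$ a common holdup $\varepsilon>0$. For small $\varepsilon$, System (8) remains unstable. Thus the diagonal block of the Jacobian of (3) that belongs to the trays $j<k$ has an eigenvalue $\lambda\in\mathbb C_+$.

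Now let $M_k\to\infty$. The rows of the Jacobian that belong to tray $k$ tend to zero, and the other rows do not change. An eigenvector of the block, extended by zeros, is an eigenvector of the limit matrix for the eigenvalue $\lambda$. By continuity of eigenvalues, the steady state is unstable for large finite $M_k$. This proves existence for $n=4$.

For $n>4$, we split component 4 into $n-3$ components of equal volatility and divide its feed equally among them. Summing these components is a surjective linear map that takes solutions of the split system to solutions of the four-component system. By Proposition 1, it takes every steady state to the unstable one. It also intertwines the two Jacobians, so every steady state of the split system is unstable.

We now perturb the equal volatilities so that they become distinct. As the perturbation tends to zero, the steady states converge along a subsequence to a steady state of the split system. Hence they are eventually unstable.

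Finally, by Proposition 1 and the implicit function theorem, the steady state and its Jacobian depend continuously on the data. So instability is an open condition. □

## 6 Sustained Oscillations

An unstable column has no other steady state to which it could move. To describe its behavior, we use two standard results for smooth ordinary differential equations.

**(CS)** If a steady state is unstable, then it has a neighborhood $\mathcal U$ such that all points whose forward orbit stays in $\mathcal U$ lie on a $C^1$ submanifold of positive codimension. This is the center-stable manifold theorem [14, Theorem III.7], applied to the time-one map.

**(H)** Let $A(\tau)$ be the Jacobian along a smooth branch $\bar x(\tau)$ of steady states of a smooth one-parameter family. Assume that $A(\tau_0)$ is nonsingular, that $A(\tau)$ has no purely imaginary eigenvalue for $\tau\ne\tau_0$ near $\tau_0$, and that the number of eigenvalues in $\mathbb C_+$ differs on the two sides of $\tau_0$. Then there are non-constant periodic solutions arbitrarily close to $\bar x(\tau_0)$, for parameters arbitrarily close to $\tau_0$. This is the Hopf bifurcation theorem for a nonzero crossing number [3].

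**Theorem 7** *Consider a column whose steady state is unstable.*

*(a) For Lebesgue-almost every initial state, neither the bottom composition $x^{-m}(t)$ nor the distillate composition $y(x^r(t))$ converges as $t\to\infty$.*

*(b) For some $\tau\in(0,1)$, the column with volatilities $\alpha(\tau)=(1-\tau)\mathbf 1+\tau\alpha$, and otherwise the same data, has a non-constant periodic solution.*

*Proof* (a) A solution that converges to the steady state $\bar x$ lies on the submanifold from (CS) at some integer time. The time-$t$ maps are local diffeomorphisms. So the initial states of such solutions form a null set.

Now assume that $x^{-m}(t)$ converges. Then $x^{-m}$ is constant along every solution in the $\omega$-limit set. By the balance of tray $-m$, so is $x^{-m+1}$. Continuing upwards, we see that all $x^j$ are constant. By Proposition 1, the $\omega$-limit set is $\{\bar x\}$, so the initial state belongs to the null set. If $y(x^r(t))$ converges, we argue in the same way from the top, using that $y$ is injective.

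(b) For $\tau=0$ we have $y(x)=x$. Then (3) is, for each component, an irreducible linear compartmental system with outflow. All its eigenvalues have negative real part. Together with Proposition 1, this shows that the steady state and its Jacobian $A(\tau)$ are analytic in $\tau\in[0,1]$, and that $A(\tau)$ is nonsingular.

Let $\lambda_a(\tau)$ be the eigenvalues of $A(\tau)$. The function $\prod_{a,c}(\lambda_a+\lambda_c)$ is a polynomial in the entries of $A(\tau)$, and it is nonzero at $\tau=0$. It vanishes whenever $A(\tau)$ has a purely imaginary eigenvalue. Hence this happens for only finitely many $\tau$.

The number of eigenvalues in $\mathbb C_+$ is zero near $\tau=0$ and positive near $\tau=1$. So (H) applies at some $\tau_0\in(0,1)$. The periodic solutions close to $\bar x(\tau_0)$ lie in the state space, because $\bar x(\tau_0)$ is positive. □

Combining Proposition 1 with Theorems 4 and 7, we obtain the following.

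**Corollary 8** *For every $n\ge4$, there are section lengths $m,r\ge1$ and a nonempty open set of column data with the following property. The column has exactly one steady state, but for almost every initial state neither product composition converges. Moreover, there is a column with $n$ components that has a non-constant periodic solution.*

## 7 Conclusion

The steady-state profiles of ideal multi-component columns are monotonic after aggregation, as in the binary case, but the dynamics can be qualitatively different. A single section is globally stable. Two sections joined at a feed tray can oscillate as soon as the mixture has four components. Consequently, feasibility for the steady-state design equations does not imply open-loop stability, and no stability theorem can cover all ideal columns with arbitrary holdups.

The construction is asymptotic and gives no explicit values for the section lengths and flows. We have not shown that the periodic solutions are attracting. It remains open whether a ternary column can be unstable, and whether instability can occur when all holdups are equal.

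## A Proof of Proposition 1

We first show that the Jacobian is nonsingular at every steady state $\bar x$. We use the notation of Section 3, which does not rely on Proposition 1. In this appendix, the components are relabeled so that $\alpha_1<\dots<\alpha_n$.

*Step 1: Reduction to the feed tray.* Let $q$ be a real vector in the kernel of the Jacobian. Then all $\delta J^j$ are equal to $-h$, where $h=Bq^{-m}$ satisfies $\mathbf 1^\top h=0$. It suffices to prove $h=0$, because then (2) gives $q^j=0$ successively from the bottom.

The vector $g'(\bar x^j)q^j$ is a positive multiple of $Tq^j$ plus a multiple of $T\bar x^j$. Hence (2) and (5) yield, with positive constants $c_j$,

$$
\begin{aligned}
q^{j+1}&\in c_jT_{\rm s}q^j+h/L_j+\mathbb R\bar x^{j+1}&&(-m\le j<0),\\
q^j&\in c_jT_{\rm r}^{-1}\big(q^{j+1}-h/L_j\big)+\mathbb R\bar x^j&&(0\le j<r),\\
q^r&\in-c_rT_{\rm r}^{-1}h+\mathbb R\bar x^r.
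\end{aligned}
$$

By induction from both ends, $q^0\in P(T_{\rm s})h+\mathbb R\bar x^0$ and $q^0\in-Q(T_{\rm r})h+\mathbb R\bar x^0$. Here $P$ is a polynomial in $\theta$ and $Q$ is a polynomial in $1/\theta$. Both are nonzero and have non-negative coefficients. On $(0,\infty)$, therefore, $P$ is positive and non-decreasing, and $Q$ is positive and non-increasing. For some $\kappa\in\mathbb R$, we obtain

$$
\big(P(T_{\rm s})+Q(T_{\rm r})\big)h=\kappa\,\bar x^0. \tag{21}
$$

*Step 2: Passage to polynomials.* Let $\Pi(\theta)=\prod_i(\theta-\alpha_i)$. The map

$$
u\mapsto\hat u(\theta)=\Pi(\theta)\sum_i\frac{\alpha_iu_i}{\theta-\alpha_i}
$$

identifies $\mathbb R^n$ with the polynomials of degree less than $n$. Since $\mathbf 1^\top h=0$, we have $\hat h(0)=0$.

Put $\Psi=\Pi-\hat b/V$ and $\Phi=\Pi+\hat d/V$. By (7), the roots $\psi_1<\dots<\psi_n$ of $\Psi$ are the eigenvalues of $T_{\rm s}$, and the roots $\phi_1<\dots<\phi_n$ of $\Phi$ are those of $T_{\rm r}$. A direct computation gives

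$$
\widehat{T_{\rm s}u}=\theta\hat u-(\alpha^\top u)\Psi,\qquad\widehat{T_{\rm r}u}=\theta\hat u-(\alpha^\top u)\Phi .
$$

So $T_{\rm s}$ multiplies the value at $\psi_l$ by $\psi_l$, and $T_{\rm r}$ multiplies the value at $\phi_l$ by $\phi_l$.

Let $X$ be the polynomial that belongs to $\bar x^0$. This vector is a positive multiple of $T_{\rm s}^mb$, and also of $T_{\rm r}^{-r-1}d$. Hence there are $c,c'>0$ with

$$
X(\psi_l)=c\,\psi_l^m\,\Pi(\psi_l),\qquad X(\phi_l)=-c'\phi_l^{-r-1}\,\Pi(\phi_l). \tag{22}
$$

The function $X/\Pi$ decreases on each interval $(\alpha_l,\alpha_{l+1})$. This interval contains $\psi_l$, where $X/\Pi>0$, and $\phi_{l+1}$, where $X/\Pi<0$. Thus

$$
0<\phi_1<\alpha_1<\psi_1<\phi_2<\alpha_2<\psi_2<\dots<\phi_n<\alpha_n<\psi_n. \tag{23}
$$

For polynomials $u,v$ of degree less than $n$, the residues of $uv/(\Psi\Phi)$ sum to zero. We define

$$
\langle u,v\rangle=\sum_l\operatorname{Res}_{\psi_l}\frac{uv}{\Psi\Phi}=-\sum_l\operatorname{Res}_{\phi_l}\frac{uv}{\Psi\Phi},
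$$

$$
[u,v]=\sum_lP(\psi_l)\operatorname{Res}_{\psi_l}\frac{uv}{\Psi\Phi}-\sum_lQ(\phi_l)\operatorname{Res}_{\phi_l}\frac{uv}{\Psi\Phi}.
$$

By (23), the residues of $1/(\Psi\Phi)$ are positive at the $\psi_l$ and negative at the $\phi_l$. So both forms are positive definite. Equation (21) implies

$$
[u,\hat h]=\kappa\,\langle u,X\rangle\qquad\text{for all }u. \tag{24}
$$

We test (24) with the polynomials

$$
K_i(\theta)=\prod_{l<i}(\theta-\phi_l)\prod_{l>i}(\theta-\psi_l),\qquad i=1,\dots,n.
$$

They form a basis, because the matrix $(K_i(\phi_l))$ is triangular with nonzero diagonal.

*Step 3: We have $[K_i,K_k]<0$ for $i<k$.* Write $K_iK_k/(\Psi\Phi)=R\tilde R$ with

$$
R=\frac1{\theta-\psi_i}\prod_{l<i}\frac{\theta-\phi_l}{\theta-\psi_l},\qquad\tilde R=\frac1{\theta-\phi_k}\prod_{l>k}\frac{\theta-\psi_l}{\theta-\phi_l}.
$$

The residues of $R$ sum to one, and by (23) they are negative at $\psi_l$ for $l<i$. The function $-P\tilde R$ is positive and non-decreasing on $(0,\phi_k)$, and this interval contains all poles of $R$. Therefore

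$$
-\sum_{l\le i}P(\psi_l)\tilde R(\psi_l)\operatorname{Res}_{\psi_l}R\ \ge\ -P(\psi_i)\tilde R(\psi_i)>0.
$$

Likewise, the residues of $\tilde R$ sum to one, and they are negative at $\phi_l$ for $l>k$. The function $QR$ is positive and non-increasing on $(\psi_i,\infty)$. Therefore

$$
\sum_{l\ge k}Q(\phi_l)R(\phi_l)\operatorname{Res}_{\phi_l}\tilde R\ \ge\ Q(\phi_k)R(\phi_k)>0.
$$

The two left-hand sides add up to $-[K_i,K_k]$.

*Step 4: We have $\langle K_i,X\rangle>0$ for all $i$.* Consider

$$
R_i=\frac{K_i\Pi}{\Psi\Phi}=\frac{\Pi}{\prod_{l\le i}(\theta-\psi_l)\prod_{l\ge i}(\theta-\phi_l)}.
$$

Its residues sum to one. By (23), they are negative at $\psi_l$ for $l<i$ and at $\phi_l$ for $l>i$. Let $\mu$ be the sum of the residues at $\psi_1,\dots,\psi_i$. Inserting (22) into the two expressions for $\langle\cdot,\cdot\rangle$, we obtain

$$
\langle K_i,X\rangle=c\sum_{l\le i}\psi_l^m\operatorname{Res}_{\psi_l}R_i\ \ge\ c\,\psi_i^m\,\mu,
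$$

$$
\langle K_i,X\rangle=c'\sum_{l\ge i}\phi_l^{-r-1}\operatorname{Res}_{\phi_l}R_i\ \ge\ c'\phi_i^{-r-1}(1-\mu).
$$

At least one of $\mu$ and $1-\mu$ is positive, which proves the claim.

*Step 5: Nonsingularity.* The matrix $([K_i,K_k])$ is positive definite and has negative off-diagonal entries. The inverse of such a matrix is entrywise non-negative [2, Chapter 6]. By (24) and Step 4, it follows that $\hat h=\kappa\sum_ka_kK_k$ with all $a_k>0$. All values $K_k(0)$ have the sign $(-1)^{n-1}$. So $\hat h(0)=0$ forces $\kappa=0$, and hence $h=0$.

*Step 6: Existence and uniqueness.* Consider the volatilities $\alpha(\tau)=(1-\tau)\mathbf 1+\tau\alpha$ for $\tau\in[0,1]$. For $\tau=0$, System (3) is, for each component, an irreducible linear compartmental system with outflow. It has exactly one steady state, with nonsingular Jacobian.

For every $\tau\in[0,1]$, all steady states are thus positive and have a nonsingular Jacobian. Moreover, the pairs $(\tau,\bar x)$ form a compact set. By the implicit function theorem, the number of steady states is finite and locally constant in $\tau$. Hence it equals one at $\tau=1$. □
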